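# Connectedness of approximate solutions to monotone variational inequalities and games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuous monotone operator on a compact convex set, the Variational Inequality, its Minty counterpart, the Natural Map problem and, if the operator comes from a game, the Nash Equilibrium Problem share one convex solution set. We ask whether their $\varepsilon$-solution sets are still connected and, if not, how far the tolerance must be raised to connect them. The $\varepsilon$-solutions of the Variational Inequality form a contractible set, and so do the $\varepsilon$-equilibria of every zero-sum polymatrix game. In three classes where connectedness fails, we determine the worst-case tolerance exactly. It is $\sqrt{1+L^2}\,\varepsilon$ for natural maps of $L$-Lipschitz monotone operators, and $2\varepsilon$ for two-player convex-concave zero-sum games. It is $D\sqrt{2L\varepsilon}$, when $\varepsilon\le LD^2/2$, for monotone games with arbitrarily many players, strategy sets of diameter at most $D$, and curvature at most $L$ in each player's own strategy. Finally, every compact polyhedron is a retract of the set of approximate equilibria of some two-player game with a common convex objective.

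**Keywords** Nash games · Variational inequalities · Inexact solutions · Connectedness · Funk metric

**Mathematics Subject Classification** 90C33 · 91A10 · 49J40 · 54C15

## 1 Introduction

Monotone Nash Equilibrium Problems (NEP) are usually solved through a Variational Inequality (VI), a Minty Variational Inequality (MVI) or a Natural Map problem (NM), see Facchinei and Pang (2003). The four problems have the same solutions, but their inexact versions differ. Bigi et al. (2023) quantified the differences through inclusions between the sets of approximate solutions. Several of these inclusions turn a tolerance $\varepsilon$ into one of order $\sqrt\varepsilon$.

Inclusions compare the sizes of these sets, and here we study their shapes. The exact solution set is convex, and so is the set of $\varepsilon$-solutions to the MVI. Are the other three sets at least connected? If not, what is the least $\delta$ such that any two $\varepsilon$-solutions can be joined by a path of $\delta$-solutions? This number measures how much accuracy must be given up temporarily when an approximate equilibrium is moved continuously to an exact one. It also limits every reformulation: below it, no connected set, and hence no sublevel set of a convex merit function, fits between the $\varepsilon$-solutions and the $\delta$-solutions.

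For Lipschitz monotone games, passing through the convex Minty set with the relations of Bigi et al. (2023) gives $\delta$ of order $\varepsilon^{1/4}$, with a constant depending on the number of players. We find the exact worst-case value, which has order $\sqrt\varepsilon$. So the square root lost between NEPs and VIs is unavoidable for any reformulation with connected approximate solution sets. On the other hand, no increase of the tolerance is needed for monotone VIs or for zero-sum polymatrix games. The main tool is an explicit retraction, obtained by charging each player the Funk distance from a reference strategy.

Connectedness of exact solution sets is classical (see Gowda and Sznajder 1999; Facchinei and Pang 2003), and Thoma et al. (2026) treat sublevel sets and games under invexity assumptions. The results closest to our positive ones are the descent properties of gap functions of smooth monotone operators (Marcotte 1985; Fukushima 1992; Hofbauer and Sandholm 2009). For smooth operators, they offer another route to the connectedness of the approximate VI solutions. They concern a single aggregate gap, as does the linear program of Cai et al. (2016) for zero-sum polymatrix games. An $\varepsilon$-equilibrium is instead defined by one nonconvex constraint per player, and our retraction handles all of these at once, without derivatives of the operator.

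On the negative side, exact equilibria of finite games can have essentially arbitrary topology (Datta 2003; Balkenborg and Vermeulen 2014). Milionis et al. (2023) and Soleymani et al. (2026) use noncontractible sets of approximate equilibria as obstructions to learning dynamics. In those examples the exact solution set is already noncontractible, so the games are not monotone. In ours it is convex, and the topology is created by inexactness alone.

Section 2 builds the retraction and identifies problems whose approximate solutions are connected. Section 3 gives the sharp bounds for three classes in which they are not.

## 2 The connected case

Let $X\triangleq X_1\times\dots\times X_N\subseteq\mathbb R^n$, where each $X_\nu$ is nonempty, compact and convex, with diameter at most $D>0$. Taking $N=1$ covers any compact convex set. Let $F=(F_1,\dots,F_N):X\to\mathbb R^n$ be continuous. For $\varepsilon\ge0$, define

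$$
\begin{aligned}
\mathrm{VI}(\varepsilon)&\triangleq\{x\in X: F(x)^T(y-x)\ge-\varepsilon\ \ \forall y\in X\},\\
\mathrm{MVI}(\varepsilon)&\triangleq\{x\in X: F(y)^T(y-x)\ge-\varepsilon\ \ \forall y\in X\},\\
\mathrm{NM}(\varepsilon)&\triangleq\{x\in X: \|x-P_X(x-F(x))\|\le\varepsilon\}.
\end{aligned}
$$

In a game, player $\nu$ minimizes a continuously differentiable objective $\theta_\nu$ over $x^\nu\in X_\nu$. We then take $F_\nu=\nabla_{x^\nu}\theta_\nu$ and define the regrets and the $\varepsilon$-equilibria by

$$
r_\nu(x)\triangleq\theta_\nu(x)-\min_{y\in X_\nu}\theta_\nu(y,x^{-\nu}),\qquad
\mathrm{NEP}(\varepsilon)\triangleq\{x\in X:r_\nu(x)\le\varepsilon\ \ \forall\nu\}.
$$

The game is *monotone* if $F$ is monotone. Under monotonicity, the sets with $\varepsilon=0$ coincide and are nonempty and convex. The set $\mathrm{MVI}(\varepsilon)$ is always convex, being cut out of $X$ by half-spaces.

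For $A\subseteq A'$, we write $A\rightsquigarrow A'$ if the inclusion is homotopic in $A'$ to a constant map. In that case, any two points of $A$ are joined by a path in $A'$. We call $A$ a *retract* of $A'$ if some continuous map $A'\to A$ fixes $A$ pointwise.

If a continuous map $R:X\to A'$ fixes $A$ pointwise, then $R((1-\tau)x+\tau x_0)$, with $x_0\in X$ fixed and $\tau\in[0,1]$, shows that $A\rightsquigarrow A'$. In particular, retracts of $X$ are contractible.

Let

$$
\gamma_\nu(x^\nu,v)\triangleq\max_{y\in X_\nu}v^T(x^\nu-y)\ge0 .
$$

In the next lemma, each player moves from $x^\nu$ towards a minimizer of the linearized cost at the *final* point, and only as far as is needed to meet the tolerance $s_\nu$.

**Lemma 2.1** *Let $G:X\to\mathbb R^n$ be continuous and strictly monotone, $x\in X$ and $s\in\mathbb R^N_+$. There is exactly one $z\in X$ such that, for all $\nu$,*

$$
z^\nu=(1-t_\nu)x^\nu+t_\nu y^\nu\quad\text{for some }t_\nu\in[0,1],\ \ y^\nu\in\arg\min_{y\in X_\nu}G_\nu(z)^Ty, \tag{1}
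$$

$$
\gamma_\nu(z^\nu,G_\nu(z))\le s_\nu,\quad\text{with equality if }t_\nu>0. \tag{2}
$$

*This point $z=Z(G,x,s)$ depends continuously on $(G,x,s)$, with the uniform norm on $G$. It equals $x$ whenever $\gamma_\nu(x^\nu,G_\nu(x))\le s_\nu$ for all $\nu$.*

**Proof** Let $M_\nu(v)$ be the set of points $z^\nu$ satisfying (1) and (2) with $G_\nu(z)$ replaced by $v$, and put $a\triangleq\gamma_\nu(x^\nu,v)$. By (1),

$$
v^T(x^\nu-z^\nu)=t_\nu a,\qquad \gamma_\nu(z^\nu,v)=(1-t_\nu)a. \tag{3}
$$

If $s_\nu>0$, condition (2) therefore says that $t_\nu=0$ when $a\le s_\nu$, and $t_\nu=1-s_\nu/a$ otherwise. If $s_\nu=0$, then $M_\nu(v)=\arg\min_{y\in X_\nu}v^Ty$. In both cases $M_\nu(v)$ is nonempty, compact and convex.

Conditions (1) and (2) are closed in all their variables, and $(t_\nu,y^\nu)$ ranges in a compact set. Hence $z\mapsto\prod_\nu M_\nu(G_\nu(z))$ has a closed graph, and Kakutani's theorem gives existence.

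For uniqueness, we show that

$$
(v-\tilde v)^T(z^\nu-\tilde z^\nu)\le0\qquad\forall z^\nu\in M_\nu(v),\ \tilde z^\nu\in M_\nu(\tilde v). \tag{4}
$$

This is immediate if $s_\nu=0$. Let $s_\nu>0$, and mark by a tilde the quantities associated with $\tilde z^\nu$. We have $v^T(x^\nu-\tilde z^\nu)\le\tilde t_\nu a$, so (3) gives $v^T(z^\nu-\tilde z^\nu)\le(\tilde t_\nu-t_\nu)a$. Adding the symmetric inequality,

$$
(v-\tilde v)^T(z^\nu-\tilde z^\nu)\le-(t_\nu-\tilde t_\nu)(a-\tilde a)\le0,
$$

because $t_\nu$ is a nondecreasing function of $a$. Summing (4) over $\nu$, two solutions satisfy $(G(z)-G(\tilde z))^T(z-\tilde z)\le0$, and so they coincide.

If the data converge, every cluster point of the solutions solves the limit problem. Uniqueness and compactness then give continuity. For the last claim, take all $t_\nu=0$. □

For $s_\nu>0$, the pair $(t_\nu,y^\nu)$ minimizes $G_\nu(z)^T((1-t)x^\nu+ty)-s_\nu\log(1-t)$. With the least $t$ that represents $z^\nu$, the quantity $-\log(1-t)$ is the Funk distance from $x^\nu$ to $z^\nu$ (see Papadopoulos and Troyanov 2014). Penalizing by a distance is the idea behind the principle of Ekeland (1974). The Funk distance is the appropriate one here because its dual norm is the gap $\gamma_\nu$, up to the sign of $v$.

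Given symmetric positive semidefinite matrices $Q_\nu$, let

$$
\rho_\nu(x)\triangleq\max_{y\in X_\nu}\Big\{F_\nu(x)^T(x^\nu-y)-\tfrac12(x^\nu-y)^TQ_\nu(x^\nu-y)\Big\}, \tag{5}
$$

$$
\rho\triangleq\max_\nu\rho_\nu,\qquad S(\varepsilon)\triangleq\{x\in X:\rho(x)\le\varepsilon\}.
$$

The continuous functions $\rho_\nu$ are blockwise versions of the regularized gap of Fukushima (1992).

**Theorem 2.2** *Assume $F$ to be monotone and let $\varepsilon>0$.*

(i) *The set $S(\varepsilon)$ is connected, and $S(\varepsilon)\rightsquigarrow S(\delta)$ for every $\delta>\varepsilon$.*

(ii) *If $F$ is strictly monotone, or if $F$ and $X$ are semialgebraic, then $S(\varepsilon)$ is a retract of $X$.*

(iii) *If $Q_\nu=0$ for all $\nu$, then $S(\varepsilon)$ is a retract of $X$, and every local minimizer of $\rho$ on $X$ belongs to $S(0)$.*

**Proof** *(i)* Put $C_\nu\triangleq Q_\nu^{1/2}$ and $w_\nu(x)\triangleq C_\nu(x^\nu-y)$, where $y$ is a maximizer in (5). By strict convexity of the squared norm, $w_\nu(x)$ does not depend on the choice of $y$. It is therefore continuous in $x$, by compactness.

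Since $-\frac12\|C_\nu d\|^2\le-w^TC_\nu d+\frac12\|w\|^2$ for all $d$ and $w$, we have

$$
\rho_\nu(x)\le\gamma_\nu\big(x^\nu,F_\nu(x)-C_\nu w\big)+\tfrac12\|w\|^2\qquad\forall x\in X,\ \forall w. \tag{6}
$$

Equality holds for $w=w_\nu(x)$. Indeed, by the optimality condition in (5), the maximizer $y$ then also minimizes $(F_\nu(x)-C_\nu w)^Ty$ over $X_\nu$.

Let $\hat w_\nu(x)$ be the projection of $w_\nu(x)$ onto the ball of radius $\sqrt{2\varepsilon}$ about the origin. For $\eta>0$, define

$$
s_\nu(x)\triangleq\varepsilon-\tfrac12\|\hat w_\nu(x)\|^2,\qquad
G^x_\nu(z)\triangleq F_\nu(z)-C_\nu\hat w_\nu(x)+\eta(z^\nu-x^\nu),
$$

and $R_\eta(x)\triangleq Z(G^x,x,s(x))$. The map $R_\eta$ is continuous by Lemma 2.1.

If $x\in S(\varepsilon)$, the equality case of (6) gives $\hat w_\nu(x)=w_\nu(x)$ and $\gamma_\nu(x^\nu,G^x_\nu(x))\le s_\nu(x)$. Thus $R_\eta(x)=x$. For any $x\in X$ and $z=R_\eta(x)$, relations (6) and (2) give

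$$
\rho_\nu(z)\le\gamma_\nu(z^\nu,G^x_\nu(z))+\eta D^2+\tfrac12\|\hat w_\nu(x)\|^2\le\varepsilon+\eta D^2 .
$$

Hence $R_\eta$ maps $X$ into $S(\varepsilon+\eta D^2)$ and fixes $S(\varepsilon)$. This proves $S(\varepsilon)\rightsquigarrow S(\delta)$ for all $\delta>\varepsilon$.

Suppose two disjoint open sets cover $S(\varepsilon)$ and both meet it. By compactness, they cover $S(\delta)$ for some $\delta>\varepsilon$. This is impossible, since any two points of $S(\varepsilon)$ are joined by a path in $S(\delta)$.

*(ii)* If $F$ is strictly monotone, the construction works with $\eta=0$ and gives a retraction. If the data are semialgebraic, $S(\varepsilon)$ is compact and semialgebraic. It is thus triangulable (Bochnak et al. 1998), and hence a retract of a neighborhood in $\mathbb R^n$. For small $\eta$ this neighborhood contains $S(\varepsilon+\eta D^2)$, and we compose its retraction with $R_\eta$.

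*(iii)* Put $R(x)\triangleq x$ on $S(\varepsilon)$. For $x\notin S(\varepsilon)$, let

$$
\tau\triangleq\min\{\tfrac12,\ \rho(x)/\varepsilon-1\}>0,\qquad s\triangleq(1-\tau)\varepsilon,\qquad G(z)\triangleq F(z)+\frac{\tau\varepsilon}{D^2}(z-x),
$$

and $R(x)\triangleq z=Z(G,x,(s,\dots,s))$. Then $\rho(z)\le s+\tau\varepsilon=\varepsilon$, and $R$ is continuous outside $S(\varepsilon)$.

By (2), (3) and the monotonicity of $G$,

$$
s\sum_\nu(t_\nu+t_\nu^2)\le\sum_\nu\frac{s\,t_\nu}{1-t_\nu}=G(z)^T(x-z)\le F(x)^T(x-z)\le\rho(x)\sum_\nu t_\nu .
$$

With $t=(t_1,\dots,t_N)$, this yields $s\|t\|^2\le(\rho(x)-s)\sqrt N\|t\|$. Therefore

$$
\|R(x)-x\|\le D\|t\|\le D\sqrt N\,\frac{\rho(x)-s}{s}. \tag{7}
$$

The right-hand side tends to zero as $\rho(x)\downarrow\varepsilon$, so $R$ is continuous on $X$.

Finally, fix $x$ with $\rho(x)>0$ and let $\varepsilon\uparrow\rho(x)$. By (7), there are points with smaller values of $\rho$ arbitrarily close to $x$. □

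**Proposition 2.3** ($\varepsilon$-VI $\overset{\text{mono}}{\rightsquigarrow}\varepsilon$-VI) *Assuming $F$ to be monotone, $\mathrm{VI}(\varepsilon)$ is a retract of $X$, and hence contractible, for every $\varepsilon>0$.*

**Proof** Regard $X$ as a single block and apply Theorem 2.2 *(iii)*. □

We next consider player-quadratic games whose Hessians do not depend on the opponents:

$$
\theta_\nu(x)=\tfrac12x^{\nu T}Q_\nu x^\nu+b_\nu(x^{-\nu})^Tx^\nu+c_\nu(x^{-\nu}),\qquad Q_\nu\succeq0. \tag{8}
$$

The functions $b_\nu$ and $c_\nu$ may be nonlinear. A *zero-sum polymatrix game* is the special case in which each $X_\nu$ is a simplex, $\theta_\nu(x)=\sum_{j\ne\nu}x^{\nu T}A_{\nu j}x^j$, and $\sum_\nu\theta_\nu=0$ on $X$.

**Proposition 2.4** ($\varepsilon$-NEP, mono, quad) *Let $\varepsilon>0$.*

(i) *In a monotone game of the form* (8), *$\mathrm{NEP}(\varepsilon)$ is connected and $\mathrm{NEP}(\varepsilon)\rightsquigarrow\mathrm{NEP}(\delta)$ for all $\delta>\varepsilon$. It is a retract of $X$ if $F$ is strictly monotone, or $F$ and $X$ are semialgebraic, or all $Q_\nu$ vanish.*

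(ii) *In a zero-sum polymatrix game with any number of players, $\mathrm{NEP}(\varepsilon)$ is contractible, and every local minimizer of $\max_\nu r_\nu$ on $X$ is an exact equilibrium.*

**Proof** *(i)* Under (8) we have $r_\nu=\rho_\nu$, so Theorem 2.2 applies.

*(ii)* Here $F$ is linear, and the quadratic form $q(x)\triangleq F(x)^Tx$ vanishes on $X$. For $x,y\in X$,

$$
(F(x)-F(y))^T(x-y)=2q(x)+2q(y)-4q\big(\tfrac{x+y}2\big)=0 .
$$

Thus $F$ is monotone, and Theorem 2.2 *(iii)* applies. □

The maximum regret is the function on which Tsaknakis and Spirakis (2008) and Deligkas et al. (2017) run their descent methods. Its sublevel sets need not be convex, even in matching pennies. For $\theta_1=-\theta_2=x^1x^2$ on $[-1,1]^2$, the points $(0,\frac12)$ and $(\frac12,\frac13)$ belong to $\mathrm{NEP}(\frac12)$, while $r_1=\frac{25}{48}$ at their midpoint.

## 3 The disconnected case

We first give upper bounds for three further classes, and then show that none of them can be lowered. Throughout this section, $\varepsilon>0$.

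**Proposition 3.1** ($\varepsilon$-NM $\overset{\text{mono, Lips}}{\rightsquigarrow}(\kappa\varepsilon)$-NM) *Assume $F$ to be monotone and $x\mapsto x-F(x)$ to be Lipschitz continuous on $X$ with modulus $\kappa\ge1$. Then $\mathrm{NM}(\varepsilon)\rightsquigarrow\mathrm{NM}(\kappa\varepsilon)$. If $F$ is monotone and $L$-Lipschitz, one can take $\kappa=\sqrt{1+L^2}$.*

**Proof** The last claim follows by expanding $\|(x-y)-(F(x)-F(y))\|^2$. Let $T(x)\triangleq P_X(x-F(x))$. We move $x\in\mathrm{NM}(\varepsilon)$ to a fixed point of $X$ in three stages, each continuous in $x$.

First follow the segment $x_\tau\triangleq(1-\tau)x+\tau T(x)$, along which

$$
\|x_\tau-T(x_\tau)\|\le\|x_\tau-T(x)\|+\|T(x)-T(x_\tau)\|\le(1-\tau)\varepsilon+\kappa\tau\varepsilon\le\kappa\varepsilon .
$$

Let $A\triangleq F+N_X$, where $N_X$ is the normal cone. At the endpoint $y=T(x)$, the vector $u\triangleq(x-F(x))-(y-F(y))$ belongs to $A(y)$, and $\|u\|\le\kappa\varepsilon$. Note also that $v\in A(z)$ implies $z=P_X(z-F(z)+v)$, whence

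$$
\|z-T(z)\|\le\|v\|\qquad\forall v\in A(z). \tag{9}
$$

For $\lambda\ge0$ and $y\in X$, let $J_\lambda(y)$ be the unique solution to the VI on $X$ with operator $z\mapsto\lambda F(z)+z-y$. It is continuous in $(\lambda,y)$, and $J_0(y)=y$. For $\lambda>0$, we have $u_\lambda\triangleq(y-J_\lambda(y))/\lambda\in A(J_\lambda(y))$.

When $y=T(x)$, monotonicity gives $(u-u_\lambda)^Tu_\lambda\ge0$, so $\|u_\lambda\|\le\kappa\varepsilon$. The second stage follows $J_\lambda(y)$ from $\lambda=0$ to a fixed $\bar\lambda>\operatorname{diam}(X)/\varepsilon$. By (9), it stays in $\mathrm{NM}(\kappa\varepsilon)$.

By (9) again, $J_{\bar\lambda}$ maps the whole of $X$ into $\mathrm{NM}(\varepsilon)$. The third stage is $J_{\bar\lambda}((1-\tau)y+\tau x_0)$, with $x_0\in X$ fixed. □

**Proposition 3.2** ($\varepsilon$-NEP $\overset{N=2,\text{ zero-sum}}{\rightsquigarrow}(2\varepsilon)$-NEP) *Assume $N=2$ and $\theta_1=-\theta_2=\theta$, with $\theta$ convex in $x^1$ and concave in $x^2$. Then $\mathrm{NEP}(\varepsilon)\rightsquigarrow\mathrm{NEP}(2\varepsilon)$.*

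**Proof** The sum $r_1+r_2=\max_y\theta(x^1,y)-\min_y\theta(y,x^2)$ is the usual duality gap, which is convex. The convex set $\{r_1+r_2\le2\varepsilon\}$ lies between $\mathrm{NEP}(\varepsilon)$ and $\mathrm{NEP}(2\varepsilon)$. □

For general monotone games, we only bound the curvature of each objective in the player's own strategy. Given $0\le\mu<L$, we require

$$
\frac\mu2\|y-x^\nu\|^2\le\theta_\nu(y,x^{-\nu})-\theta_\nu(x)-F_\nu(x)^T(y-x^\nu)\le\frac L2\|y-x^\nu\|^2 \tag{10}
$$

for all $\nu$, $x\in X$ and $y\in X_\nu$. A monotone game with $L$-Lipschitz operator satisfies (10) with $\mu=0$.

For $c\ge0$, the function $\omega_c(\beta)\triangleq\max_{0\le t\le D}(\beta t-ct^2/2)$ is an increasing bijection of $[0,\infty)$. Define

$$
B(\varepsilon)\triangleq\omega_\mu\big(\omega_L^{-1}(\varepsilon)\big)=
\begin{cases}
(L/\mu)\,\varepsilon, & 0<\varepsilon\le\mu^2D^2/(2L),\\[2pt]
D\sqrt{2L\varepsilon}-\mu D^2/2, & \mu^2D^2/(2L)<\varepsilon\le LD^2/2,\\[2pt]
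\varepsilon+(L-\mu)D^2/2, & \varepsilon>LD^2/2.
\end{cases}
$$

For $\mu=0$ the first range is empty, and $B(\varepsilon)=D\sqrt{2L\varepsilon}$ on the second.

**Theorem 3.3** ($\varepsilon$-NEP $\overset{\text{mono, curv}}{\rightsquigarrow}\delta$-NEP) *In a monotone game satisfying* (10), *with any number of players, $\mathrm{NEP}(\varepsilon)\rightsquigarrow\mathrm{NEP}(\delta)$ for every $\delta>B(\varepsilon)$.*

**Proof** Take $Q_\nu=LI$ in (5). By (10), $\rho_\nu\le r_\nu$, so $\mathrm{NEP}(\varepsilon)\subseteq S(\varepsilon)$. Choose $\varepsilon'>\varepsilon$ with $B(\varepsilon')\le\delta$. In view of Theorem 2.2 *(i)*, it suffices to prove $S(\varepsilon')\subseteq\mathrm{NEP}(B(\varepsilon'))$.

Let $\beta_0\triangleq\omega_L^{-1}(\varepsilon')$, and let $t_0\in(0,D]$ satisfy $\beta_0t_0-Lt_0^2/2=\varepsilon'$. Take $x\in S(\varepsilon')$ and $y\in X_\nu$ with $d\triangleq\|y-x^\nu\|>0$, and put $\beta\triangleq F_\nu(x)^T(x^\nu-y)/d$. Testing (5) on the segment from $x^\nu$ to $y$ gives

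$$
\beta t-Lt^2/2\le\varepsilon'\qquad\forall t\in[0,d]. \tag{11}
$$

By (10), the gain from deviating to $y$ is at most $\beta d-\mu d^2/2$.

If $d\ge t_0$, then (11) at $t=t_0$ gives $\beta\le\beta_0$, so the gain is at most $\omega_\mu(\beta_0)$. If $d<t_0$, then (11) at $t=d$ bounds the gain by

$$
\varepsilon'+\frac{L-\mu}2d^2\le\varepsilon'+\frac{L-\mu}2t_0^2=\beta_0t_0-\frac\mu2t_0^2\le\omega_\mu(\beta_0).
$$

Since $\omega_\mu(\beta_0)=B(\varepsilon')$, the claim follows. □

Table 1 collects the bounds. The next theorem shows that its last three entries are exact, even if one only asks to connect two points.

**Table 1** Infimum of the tolerances $\delta\ge\varepsilon$ such that, in every instance of the class, the $\varepsilon$-solutions can be contracted within the $\delta$-solutions. All operators are monotone.

| Problem | Further assumptions | Tolerance |
|---|---|---|
| MVI | none | $\varepsilon$ |
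| VI | none | $\varepsilon$ |
| NEP | objectives (8) | $\varepsilon$ |
| NM | $F$ is $L$-Lipschitz | $\sqrt{1+L^2}\,\varepsilon$ |
| NEP | two players, zero-sum | $2\varepsilon$ |
| NEP | curvature (10), diameters at most $D$, any $N$ | $B(\varepsilon)$ |

**Theorem 3.4** *Fix $\varepsilon>0$ and one of the last three classes in Table 1, together with its parameters. If $\delta\ge\varepsilon$ is smaller than the tolerance listed, then some instance of the class has an $\varepsilon$-solution and an exact solution in different connected components of the set of $\delta$-solutions.*

**Proof** In each instance, we separate the two points by a hyperplane that contains no $\delta$-solution.

1. [NM] Let $a\triangleq\sqrt{1+L^2}\,\varepsilon$, and choose $0<\alpha<\min\{L,1/L\}$ with $(1-L\alpha)a>\delta$. Consider

   $$
   X=\{x\in\mathbb R^2:0\le x_2\le\alpha x_1,\ x_1\le a/\alpha\},\qquad F(x)=(a-Lx_2,\ Lx_1)^T .
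   $$

   The operator is monotone and $L$-Lipschitz, and the origin is an exact solution.

   On $X$, the second coordinate of $x-F(x)$ is nonpositive. Whenever its first coordinate $x_1-a+Lx_2$ lies in $[0,a/\alpha]$, we therefore have

   $$
   x-P_X(x-F(x))=(a-Lx_2,\ x_2)^T .
   $$

   This formula applies at $\bar x=(a/\alpha,\ La/(1+L^2))$, where the norm is $a/\sqrt{1+L^2}=\varepsilon$. It also applies on $X\cap\{x_1=a\}$, where the norm is at least $(1-L\alpha)a>\delta$. Since $\alpha<1$, the line $x_1=a$ separates $\bar x$ from the origin.

2. [Two-player zero-sum NEP] By scaling the objective, we may take $\varepsilon=1$. For an integer $k\ge2$, consider on $[0,1]^2$

   $$
   \theta(u,v)=(1-v)\big((1-u)^{k^3}-1\big)+v(1-ku),
   $$

   which is convex in $u$ and affine in $v$. Both regrets equal $1$ at $(0,0)$, and $(1,0)$ is an exact equilibrium. On the line $u=k^{-2}$,

   $$
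   r_1\ge\theta(u,v)-\theta(1,v)\ge v(k-k^{-1}),
   $$

   $$
   r_2\ge\theta(u,1)-\theta(u,v)\ge(1-v)(2-k^{-1}-e^{-k}).
   $$

   If $r_1\le2$, then $v=O(1/k)$ and so $r_2\ge2-O(1/k)$. For $k$ large, the line contains no $\delta$-equilibrium.

3. [NEP under (10)] Let $1<K<N$, $X_\nu=[0,D]$ and $m(x)\triangleq\frac1N\sum_jx^j$. All players minimize the convex, continuously differentiable function

   $$
   \theta(x)=-\beta\sum_jx^j+\frac{\mu N}{2(N-1)}\sum_j\big(x^j-m(x)\big)^2+\frac c2\sum_j\big(x^j-Km(x)\big)_+^2,
   $$

   where $(\cdot)_+$ is the positive part and

   $$
   c\triangleq\frac{L-\mu}{1+(K^2-2K)/N},\qquad L'\triangleq\mu+c\Big(1-\frac KN\Big)^2,\qquad\beta\triangleq\omega_{L'}^{-1}(\varepsilon).
   $$

   The game is monotone because $F=\nabla\theta$. As a function of $x^\nu$ alone, the second term has second derivative $\mu$. The third is piecewise quadratic, with second derivative between $0$ and

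   $$
   c\big[(1-K/N)^2+(N-1)K^2/N^2\big]=L-\mu .
   $$

   Thus (10) holds.

   The point $(D,\dots,D)$ minimizes $\theta$, so it is an exact equilibrium. At the origin, a unilateral move to $t$ gains $\beta t-L't^2/2$, so every regret equals $\varepsilon$.

   Now suppose $m(x)=D/K$, and choose $\nu$ with $x^\nu\le m(x)$. This player can increase $x^\nu$ by any $t\in[0,(1-1/K)D]$. The third term vanishes both before and after the move, and the second increases by at most $\mu t^2/2$. By concavity,

   $$
   r_\nu(x)\ge\max_{0\le t\le(1-1/K)D}\Big(\beta t-\frac\mu2t^2\Big)\ge\Big(1-\frac1K\Big)\omega_\mu(\beta). \tag{12}
   $$

   Choose $K$ with $(1-1/K)B(\varepsilon)>\delta$. As $N\to\infty$, we have $L'\to L$ and $\omega_\mu(\beta)\to B(\varepsilon)$. For $N$ large, the hyperplane $m(x)=D/K$ therefore contains no $\delta$-equilibrium. □

**Remark 1** Many players are used only to reach the exact constant. Take $\mu=0$, $N=2$ and $K=3/2$ in the third instance, so that $L'=L/10$. By (12), the two $\varepsilon$-equilibria lie in different components of $\mathrm{NEP}(\delta)$ whenever $\varepsilon\le\delta<D\sqrt{L\varepsilon/45}$. The square root is thus already necessary for two players with scalar strategies and a common convex objective.

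Disconnection is only the simplest phenomenon that can persist from tolerance $\varepsilon$ to tolerance of order $\sqrt\varepsilon$.

**Theorem 3.5** *For every nonempty finite simplicial complex $\Sigma$, there are polytopes $X_1,X_2$, a continuously differentiable convex piecewise quadratic function $p$, a linear function $\ell$ and a constant $c>0$ with the following property. For $0<\varepsilon\le c^2$, in the game $\theta_1=\theta_2=p-\sqrt\varepsilon\,\ell$, the set $\mathrm{NEP}(\varepsilon)$ contains a copy of the polyhedron $|\Sigma|$ that is a retract of $\mathrm{NEP}(\delta)$ for all $\delta\in[\varepsilon,c\sqrt\varepsilon]$.*

**Proof** Label the vertices of $\Sigma$ by $1,\dots,m-1$. Let $\mathcal N$ be the family of nonempty subsets of $\{1,\dots,m\}$ that are not faces, and let $k\triangleq|\mathcal N|\ge1$. On the standard simplex $\Delta\subset\mathbb R^m$, put

$$
\lambda_\sigma(a)\triangleq\min_{i\in\sigma}a_i,\qquad\lambda(a)\triangleq\max_{\sigma\in\mathcal N}\lambda_\sigma(a).
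$$

Then $|\Sigma|=\{a\in\Delta:\lambda(a)=0\}$.

Player 1 chooses $u\in[0,1]^{\mathcal N}$ and player 2 chooses $(a,v)\in\Delta\times[0,1]$. With $U\triangleq\sum_\sigma u_\sigma$ and $\beta\triangleq\sqrt{2\varepsilon/k}$, their common objective is

$$
\theta=\frac12\sum_{\sigma\in\mathcal N}\sum_{i\in\sigma}(u_\sigma-a_i-2v)_+^2+\frac12(v-2U)_+^2-\beta(U+v).
$$

Set $h\triangleq1/(4m)$ and $c\triangleq h\sqrt{2/k}$, so that $c\sqrt\varepsilon=\beta h$.

Consider $(u,a,v)=(0,a,0)$ with $a\in|\Sigma|$, where $\theta=0$. Every $\sigma\in\mathcal N$ contains an index $i$ with $a_i=0$. Hence a deviation of player 1 gives $\theta\ge\sum_\sigma(u_\sigma^2/2-\beta u_\sigma)\ge-\varepsilon$. A deviation of player 2 gives $\theta\ge v^2/2-\beta v\ge-\varepsilon$. So $E\triangleq\{0\}\times|\Sigma|\times\{0\}$ is contained in $\mathrm{NEP}(\varepsilon)$.

Now let $(u,a,v)\in\mathrm{NEP}(\delta)$ with $\delta\le\beta h$. Raising $u_\sigma$ up to $\min\{1,\lambda_\sigma(a)+2v\}$ does not increase any quadratic term. Neither does raising $v$ up to $\min\{1,2U\}$. Since these moves gain at most $\beta h$,

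$$
\min\{1,\lambda_\sigma(a)+2v\}\le u_\sigma+h\quad\forall\sigma\in\mathcal N,\qquad\min\{1,2U\}\le v+h .
$$

Suppose $v<1-h$. The second inequality gives $u_\sigma\le U\le(v+h)/2<1/2$. The first then gives $\lambda_\sigma(a)+2v\le(v+3h)/2$ for every $\sigma$. Therefore $v\le h$ and $\lambda(a)\le3h/2<1/m$.

Consequently, $\mathrm{NEP}(\delta)$ is the disjoint union of two closed parts, one with $v\ge1-h$ and one with $v\le h$. Map the first to any single point of $E$. Map the second by $(u,a,v)\mapsto(0,\hat a,0)$, where

$$
\hat a_i\triangleq\frac{(a_i-\lambda(a))_+}{\sum_j(a_j-\lambda(a))_+}.
$$

The denominator is positive because $\max_ja_j\ge1/m>\lambda(a)$. Every $\sigma\in\mathcal N$ contains an index with $a_i\le\lambda(a)$, so $\hat a\in|\Sigma|$. Finally, $\hat a=a$ on $|\Sigma|$. The map is thus a retraction onto $E$. □

In particular, the homology groups of $|\Sigma|$ inject into those of $\mathrm{NEP}(\delta)$ throughout this range, although the game is monotone and its exact equilibria form a convex set.

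## 4 Conclusions

Monotonicity makes the four exact solution sets equal and convex, but it does not give their inexact versions the same topology. Approximate solutions to VIs and approximate equilibria of zero-sum polymatrix games form contractible sets. Approximate equilibria of monotone games of the form (8) form connected sets. Natural maps, nonlinear zero-sum games and general monotone games can have disconnected approximate solution sets, and Table 1 gives the exact worst-case tolerance needed to contract them.

The lower bounds are worst-case statements, in which the instance is chosen after $\varepsilon$. We have not determined the best constant in Theorem 3.3 for a fixed number of players. We also leave open whether Proposition 2.4 *(i)* extends to player-quadratic games whose Hessians depend on the opponents' strategies.
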